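# Exponential Acceleration of Personalized PageRank Computation on Directed Graphs

Claude

*Autonomous unpublished manuscript*

**Abstract.** On a directed graph with $m$ edges, power iteration and FwdPush compute a Personalized PageRank Vector (PPV) to $\ell_1$ error $\epsilon$ in time $O(\frac m\alpha\log\frac1\epsilon)$, where $\alpha$ is the teleportation parameter. Over-relaxation and momentum accelerate the computation on undirected graphs but can fail on directed ones. Directed Laplacian solvers remove the factor $1/\alpha$, but their cost per edge grows with the graph. We give a Las Vegas algorithm with expected time $O(m\log^{16}\frac1\alpha\,\log\frac1\epsilon)$ on every weighted directed graph. The dependence on $1/\alpha$ thus improves exponentially, and the cost per edge stays independent of the graph. The algorithm alternates FwdPush, which flattens the residual in linear time, with a sparse factorization that only has to be accurate on flat vectors.

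## 1 Introduction

PPVs are a basic tool for ranking, clustering and learning on graphs. They are usually computed by the local FwdPush algorithm [2]. At high precision FwdPush touches the whole graph and takes time $O(\frac m\alpha\log\frac1\epsilon)$, like power iteration [18].

Chen, Guo, Zhou, Yang and Skiena [4] set out to reduce the factor $1/\alpha$. They identified FwdPush with Gauss–Seidel and over-relaxed it. Using momentum, they proved a bound of $O(\frac m{\sqrt\alpha}\log\frac n{\alpha\epsilon})$ on undirected graphs with $n$ nodes. On directed graphs their speedup is experimental, and its analysis was left open.

This raises two questions. **Q1.** Can the factor $1/\alpha$ be reduced on all directed graphs, with a cost per edge that does not grow with $n$? **Q2.** Is $1/\sqrt\alpha$ the limit of such an acceleration? The answers are yes and no, respectively.

**Theorem 1 (Exponential acceleration).** *Let $\alpha,\epsilon\in(0,\frac12]$. There is a randomized algorithm that, for any weighted directed graph with $m$ edges and any source distribution, always returns $x$ with $\|x-x^*\|_1\le\epsilon$, where $x^*$ is the PPV. Its expected time is*
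$$O\Big(m\,\log^{16}\frac1\alpha\,\log\frac1\epsilon\Big).$$

To our knowledge, no bound of the form $m\,\alpha^{-o(1)}\log\frac1\epsilon$ was known, even for undirected graphs. Our contributions are as follows.

- We construct an approximate LU factorization with $m\operatorname{polylog}(1/\alpha)$ entries. This is too few samples for the usual spectral guarantee. We prove that the guarantee still holds for all *flat* vectors, whose largest entry is within a factor $\operatorname{poly}(1/\alpha)$ of their average size.
- We show that this is enough. The local bound of FwdPush makes any residual sufficiently flat in $O(m)$ time, for every $\alpha$.
- We deduce that the stationary distribution of any Markov chain can be computed in time $O(m\operatorname{polylog}(t_{\rm mix})\log\frac1\epsilon)$.

Sec. 2 reviews related work and Sec. 3 fixes notation. Sec. 4 constructs the factorization, Sec. 5 proves Theorem 1, and Sec. 6 discusses limitations. Two probabilistic lemmas are proved in the appendices.

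## 2 Related Work

**Power iteration and its accelerations.** On a long directed path, any method whose $k$-th iterate is supported within $k$ steps of the source needs $\Omega(\frac1\alpha\log\frac1\epsilon)$ iterations. This rules out accelerated iteration counts for momentum and Krylov methods (see also [9]). Over-relaxation converges on all directed graphs only for a narrow range of parameters [10].

**FwdPush and its variants.** Wu et al. [18] combine local pushes with global sweeps, as we do. On undirected graphs, degree-normalized error $\epsilon$ can now be reached in time $\tilde O(1/(\sqrt\alpha\,\epsilon))$ [8, 19], and in time $\epsilon^{-1-o(1)}$ with idealized solvers [15]. For $\epsilon\le1/m$, the hidden factors in these bounds grow with the graph.

**Laplacian solvers.** Directed PageRank can be solved in nearly linear time [7, 6, 5, 12], with an overhead of several powers of $\log n$. Theorem 1 is asymptotically faster whenever $\log(1/\alpha)=(\log n)^{o(1)}$, which includes all constant and inverse-polylogarithmic $\alpha$. We claim no improvement for polynomially small $\alpha$. On undirected graphs an overhead of $(\log\log n)^{O(1)}$ is known [13].

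**Techniques that we reuse.** Randomized elimination with split edges is due to Kyng and Sachdeva [14]. The lightest-edge pairing rule, and the use of a norm built from all intermediate Schur complements, come from Cohen et al. [5]. Scaling by continuation comes from [7, 1]. Our chaining argument follows the approach of [17] and uses the dual Sudakov inequality [16]. The fact that sparse random graphs concentrate on bounded vectors, even when they do not concentrate spectrally, is used in [11]. What is new here is an elimination scheme whose guarantee on flat vectors needs no oversampling in $n$, and its combination with FwdPush.

## 3 Preliminary

**Notations.** Let $P$ be the column-stochastic transition matrix of the graph. Column $v$ has $d_v\ge1$ nonzero entries, and $m=\sum_vd_v\ge n$. Inequalities between vectors or matrices are entrywise. The map $\operatorname{clip}_K$ projects each entry onto $[-K,K]$. Real arithmetic, rounding, memory access and drawing a uniform random number have unit cost.

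### 3.1 Personalized PageRank Vector

For $a>0$ let $M_a=(1+a)I-P$. The Neumann series gives
$$M_a^{-1}\ge0,\qquad\|M_a^{-1}r\|_1\le\|r\|_1/a.\tag{1}$$
The PPV of a source distribution $s$ solves $x^*=\alpha s+(1-\alpha)Px^*$. Equivalently, $M_ax^*=as$ with $a=\alpha/(1-\alpha)\le1$.

### 3.2 FwdPush algorithm

A push at $u$ adds $r_u/(1+a)$ to the estimate $x_u$ and subtracts $\frac{r_u}{1+a}M_ae_u$ from the residual $r$. It preserves $r+M_ax$. Given a threshold $\theta$, FwdPush pushes nodes from a queue until $|r_u|\le\theta d_u$ for all $u$.

**Lemma 2 (Flattening).** *Let $a\le1$ and $\|r\|_1=1$. FwdPush with $\theta=1/(am)$ takes $O(m)$ time.*

*Proof.* This is the argument of [2]. A push costs $O(d_u)$ and lowers $\|r\|_1$ by at least $\frac a{1+a}|r_u|\ge\frac{d_u}{2m}$. ∎

### 3.3 Dominant matrices

Call $H$ *dominant* if its off-diagonal entries are nonpositive and all its row and column sums are positive. Then $H^{-1}\ge0$, and the Schur complements of $H$ are dominant.

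We store $H$ as its diagonal together with a loopless multigraph. An edge $e=(u\to v)$ of weight $c_e>0$ contributes $-c_e$ to $H_{vu}$. With $\nabla_ez=z_v-z_u$,
$$z^\top Hz=\frac12\sum_ec_e(\nabla_ez)^2+\frac12\sum_v(H\mathbf 1+H^\top\mathbf 1)_v\,z_v^2.\tag{2}$$
Hence $z^\top Hz\le2\sum_vH_{vv}z_v^2$, and clipping $z$ does not increase $z^\top Hz$. Matrices on a subset of the nodes are padded with zeros.

## 4 A Preconditioner for Flat Vectors

Throughout, $L_0$ is a sufficiently large absolute integer constant, $L\ge L_0$ is an integer, and
$$\eta=2^{-L},\qquad T=13L,\qquad\tau=(20L)^{-10},\qquad\nu=\eta^2/m.$$

**Theorem 3 (Flat preconditioner).** *Let $Q$ be a dominant matrix on $n\le m$ nodes, with at most $m$ edges of total weight at most $1$. Algorithm 1 takes $O(mL^{14})$ time. It defines a matrix $\tilde Q$ and a norm $\mathcal E$ with the following properties.*

*(a) $\tilde Q^{-1}$ can be applied in $O(mL^{13})$ time, $\tilde Q^{-1}\ge0$, and $\tilde Q\mathbf 1\ge Q\mathbf 1$.*

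*(b) $z^\top Qz\le\mathcal E(z)^2\le2\sum_vQ_{vv}z_v^2$, and $\mathcal E(\operatorname{clip}_Kz)\le\mathcal E(z)$.*

*(c) With probability at least $1/2$, simultaneously for all $z$, the vector $z'=z-\tilde Q^{-1}Qz$ satisfies*
$$\mathcal E(z')\le\tfrac14\mathcal E(z)+\eta^{1/4}\big(\|z\|_\infty+\|z'\|_\infty\big).$$

### 4.1 Sparse elimination

Let $H$ be the current matrix. The *star* of a node $v$ consists of its in-edges $i$ and its out-edges $j$. Let $n_v$ be their number and $W_v$ their total weight. Dominance gives $H_{vv}>\max\{\sum_ic_i,\sum_jc_j\}\ge W_v/2$.

For an array $\rho=(\rho_{ij})$, write $[\rho]=\sum_{ij}\rho_{ij}\,e_{\operatorname{head}(j)}e_{\operatorname{tail}(i)}^\top$. Exact elimination replaces $H$ by $H-H_{:,v}H_{v,:}/H_{vv}$. This zeroes row and column $v$ and subtracts $[\bar\pi]$, where
$$\bar\pi_{ij}=c_ic_j/H_{vv}.$$
The product array $\bar\pi$ has total mass $\bar\mu\le W_v/2$, and its marginals are at most $c_i$ and $c_j$. We replace it by a sparse random array.

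First round the marginals down to multiples of $\nu$. Then lower entries on the side with the larger total, by multiples of $\nu$, until the totals agree. If the common total is below $\bar\mu/2$, set everything to zero. Call the resulting numbers $p_i,q_j$ the *loads*, and let $\mu$ be the total on each side. Put $\hat\pi_{ij}=p_iq_j/\mu$, or $\hat\pi=0$ if $\mu=0$. Then
$$\hat\pi\le2\bar\pi,\qquad\sum_{ij}|\hat\pi_{ij}-\bar\pi_{ij}|\le3n_v\nu.\tag{3}$$
Indeed, if $\mu=0$ then $\bar\mu\le2n_v\nu$. Otherwise $\bar\mu-\mu\le n_v\nu$, and both arrays dominate $(p_iq_j/\bar\mu)$, whose mass is at least $2\mu-\bar\mu$.

Every edge also carries a *length* $\ell_e$ and a *hop count* $k_e$.

> **Algorithm 1: Factor$(Q,L)$**
>
> 1. Set $H=Q$, and $\ell_e=m+1/c_e$ for every edge.
> 2. For each epoch $t=0,\dots,T-1$:
>    - Split every edge $e$ into $\lceil c_e\ell_e/\tau\rceil$ parallel edges of equal weight, each with length $\ell_e$ and hop count $1$.
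>    - Visit every surviving node $v$ once. If its current star satisfies $\sum_ec_e2^{k_e}\le4W_v$, call Eliminate$(v)$. Otherwise skip $v$.
> 3. Discard all remaining edges and keep the diagonal.
>
> **Eliminate$(v)$**
>
> 1. Compute the loads. Record row and column $v$ of $H$, and then remove them.
> 2. While the remaining load on each side exceeds $\eta\mu$:
>    - Take a star edge with the least positive load $\omega$.
>    - Draw a partner on the other side with probability proportional to its remaining load. Subtract $\omega$ from both loads.
>    - For this pair $(i,j)$, form an edge $\operatorname{tail}(i)\to\operatorname{head}(j)$ with weight $\omega$, length $\ell_i+\ell_j$ and hop count $k_i+k_j$.
>    - Insert it if $k_i+k_j\le L$. A loop is inserted by subtracting $\omega$ from the diagonal.

Let $\pi$ be the array of all weights formed, plus the product array whose marginals are the leftover loads. Thus $\pi$ has the same marginals as $\hat\pi$. Let $\pi^{\rm ins}\le\pi$ be the inserted part. The call performs exact elimination and then adds two errors:
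$$\text{a sampling error }[\hat\pi-\pi],\qquad\text{a truncation error }[\bar\pi-\hat\pi]+[\pi-\pi^{\rm ins}].$$

Let $X_t$ and $R_t$ be the sums of these two kinds of error over epoch $t$. Include the final discard in $R_{T-1}$, and put $E_t=X_t+R_t$. Let $H_t$ be the matrix at the start of epoch $t$, and $H_T$ the final diagonal matrix. Summing over the recorded rows and columns, define
$$\tilde Q=\sum_v\frac{H_{:,v}H_{v,:}}{H_{vv}}+H_T=Q+\sum_{t<T}E_t.\tag{4}$$
Finally, define
$$\mathcal E_t(z)=\sqrt{z^\top H_tz},\qquad\mathcal E(z)=\max_{0\le t\le T}\mathcal E_t(z),\qquad\mathcal N(z)=\max\{\mathcal E(z),\ \eta^{1/4}\|z\|_\infty\}.$$
Within an epoch, the edges present just after splitting are called *old*.

### 4.2 Size and truncation error

**Lemma 4.** *In every run, $H$ stays dominant on the surviving nodes, its diagonal never grows, and $E_t\mathbf 1\ge0$. Each epoch has at most $27Lm/\tau$ old edges, each of weight at most $\tau/m$. The recorded stars have $O(mL^{13})$ edges in total, and the run takes $O(mL^{14})$ time.*

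*Proof.* The marginals of $\pi^{\rm ins}$ are at most those of $\bar\pi$. So the new row and column sums are at least those of the exact Schur complement, and the final discard only raises them. The diagonal of a surviving node changes only by subtracting loops. This proves the first sentence.

Initially $\sum_ec_e\ell_e\le2m$. Splitting preserves this sum. Elimination does not increase it, because lengths add and loads are at most weights. Hence splitting adds at most $2m/\tau$ edges per epoch.

Assign each inserted edge to the least-loaded star edge that was exhausted in forming it. This assignment is injective, so elimination never increases the number of edges. That number is therefore at most $m+2Tm/\tau\le27Lm/\tau$. Hop counts strictly increase along the assignment, so an epoch with $N$ old edges sees at most $LN$ edges. Summing over epochs gives $O(mL^{13})$.

Old edges have $c_e\ell_e\le\tau$ and $\ell_e\ge m$, and a new edge is no heavier than either parent. So all loads are at most $\tau/m$, and they are $O(L)$-bit integers in units of $\nu$. Store each side of a star in a binary trie keyed by load, with subtree totals, and with an array of edges at each leaf. Finding the minimum, sampling and updating then take $O(L)$ time each. ∎

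The next lemma, proved in Appendix A, describes one call of Eliminate.

**Lemma 5 (Pairing).** *We have $\mathbb E\pi=\hat\pi$. For fixed numbers $f_i$ and $g_j$,*
$$\log\mathbb E\exp\Big(\sum_{ij}(\pi_{ij}-\hat\pi_{ij})f_ig_j\Big)\le4L\cdot\max_ic_if_i^2\cdot\sum_jc_jg_j^2.$$
*The same bound holds with the roles of the two sides exchanged.*

**Lemma 6.** *The expected sum of the absolute values of all entries of $R_0,\dots,R_{T-1}$ is $O(\eta)$.*

*Proof.* Condition on the start of an epoch, and let $\Omega$ be the total edge weight. Summing over the nodes eliminated in this epoch, put
$$\Sigma=\sum_vW_v,\qquad\Psi=\sum_v\sum_{ij}\pi_{ij}2^{k_i+k_j}.$$
Each elimination lowers the total weight by at least $W_v/2$, so $\Sigma\le2\Omega$. By Lemma 5, (3) and the test in Algorithm 1, the conditional mean of the term of $v$ in $\Psi$ is at most
$$\frac2{H_{vv}}\Big(\sum_ic_i2^{k_i}\Big)\Big(\sum_jc_j2^{k_j}\Big)\le\frac{2(2W_v)^2}{H_{vv}}\le16W_v.$$
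Hence $\mathbb E\Psi\le16\,\mathbb E\Sigma$.

When a node $v$ is skipped, let $o_v$ be the weight of its old edges, and let $\psi_v$ be the sum of $c_e2^{k_e}$ over its other edges. The failed test gives $2o_v+\psi_v>4o_v$, so $o_v<\psi_v/2$. Also $\sum_v\psi_v\le2\Psi$. An old edge either lies in an eliminated star or has both ends skipped. Therefore
$$\Omega\le\Sigma+\tfrac12\sum_vo_v\le\Sigma+\Psi/2.$$
It follows that $\mathbb E\Sigma\ge\Omega/9$. So the expected total weight shrinks by a factor $17/18$ per epoch, and the final discard has expected weight at most $(17/18)^{13L}\le\eta$.

In one epoch, the leftover loads have mass at most $\eta\Omega$. The edges rejected for their hop count have mass at most $\eta\Psi$, whose mean is at most $32\eta\Omega$. These contributions form a geometric series with sum $O(\eta)$. By (3) and Lemma 4, rounding contributes $O(L^{13}\eta^2)=O(\eta)$. ∎

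### 4.3 Sampling error on flat vectors

Matrix concentration would cost a factor $\log n$ at this point. We avoid it with the following lemma, proved in Appendix B. It uses the fact that a flat vector has only $O(L)$ relevant scales.

**Lemma 7 (Chaining over flat vectors).** *Let $Z$ be a random bilinear form on $\mathbb R^N$ that always satisfies $|Z(\phi,\psi)|\le\Gamma\|\phi\|_2\|\psi\|_2$. Suppose that for all fixed $\phi,\psi$,*
$$\log\mathbb Ee^{Z(\phi,\psi)}\le\Gamma^2\min\{\|\phi\|_\infty^2\|\psi\|_2^2,\ \|\phi\|_2^2\|\psi\|_\infty^2\}.$$
*Let $B$ be a fixed matrix with $N$ rows, each of squared norm at most $\tau$. Let*
$$\mathcal K=\{B\zeta:\ \|\zeta\|_2\le1,\ \|B\zeta\|_2\le1,\ \|B\zeta\|_\infty\le2^L/\sqrt N\}.$$
*With probability at least $1-\eta$, we have $|Z(\phi,\psi)|\le200\,\Gamma L(\sqrt{\tau L}+\eta)$ for all $\phi,\psi\in\mathcal K$.*

**Lemma 8.** *With probability at least $1/2$, for all $t<T$ and all $y,z\in\mathbb R^n$,*
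$$|y^\top E_tz|\le\frac1{10T}\,\mathcal N(y)\,\mathcal N(z).$$

*Proof.* Condition on the $N$ old edges of epoch $t$ and on all earlier choices. We may assume $N\ge1$.

*Step 1: the bilinear form.* Every edge $e$ of the epoch is a concatenation of $k_e\le L$ old edges. Write $o\in e$ for these, counted with multiplicity. For $\phi,\psi\in\mathbb R^N$ put
$$g^\phi(e)=\sum_{o\in e}\frac{\phi_o}{\sqrt{c_o}},\qquad Z(\phi,\psi)=\sum_v\sum_{ij}(\pi_{ij}-\hat\pi_{ij})\,g^\phi(j)\,g^\psi(i).$$
If $\phi_o=\sqrt{c_o}\,\nabla_oy$, then $g^\phi(e)=\nabla_ey$ by telescoping. Define $\psi$ from $z$ in the same way. Since $\pi-\hat\pi$ has zero marginals, we may subtract $y_v$ and $z_v$ within the star of $v$. This gives $y^\top X_tz=Z(\phi,\psi)$.

*Step 2: the hypotheses on $Z$.* For every $\phi$ we claim that
$$c_e\,g^\phi(e)^2\le L^2\|\phi\|_\infty^2,\qquad\sum_ec_e\,g^\phi(e)^2\le L^2\|\phi\|_2^2,\tag{5}$$
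where $e$ ranges over all stars eliminated in the epoch. The first bound holds because $c_e\le c_o$ for $o\in e$.

For the second, let $b_e=\sum_{o\in e}\phi_o^2/c_o$, so that $g^\phi(e)^2\le Lb_e$. Consider the potential $\sum_ec_e(L+1-k_e)b_e$ over the current edges. It starts at $L\|\phi\|_2^2$ and stays nonnegative. Under pairing, $b$ is additive, and the new hop count exceeds that of each parent. So each elimination lowers the potential by at least the sum of $c_eb_e$ over its star. This proves (5).

The marginals of $\pi$ and $\hat\pi$ are at most the edge weights. So Cauchy–Schwarz and (5) give $|Z(\phi,\psi)|\le2L^2\|\phi\|_2\|\psi\|_2$.

Next apply Lemma 5 to each elimination, conditionally on the past. Subtracting its right-hand side from each term of $Z$ and exponentiating the partial sums gives a supermartingale. By (5), the subtracted quantities always total at most $4L^5\|\psi\|_\infty^2\|\phi\|_2^2$. The same argument applies with the two sides exchanged. Thus Lemma 7 applies with $\Gamma=2L^{5/2}$.

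*Step 3: the matrix $B$.* An old edge $o$ represents a walk in the graph of $Q$, whose edges $f$ have lengths summing to $\ell_o$. Choose a simple path with the same ends inside this walk. Put $B_{of}=\sqrt{c_o/c_f}$ for $f$ on the path, and $B_{of}=0$ otherwise. Row $o$ has squared norm at most $c_o\ell_o\le\tau$. For $\zeta_f=\sqrt{c_f}\,\nabla_fy$ we have $B\zeta=\phi$.

Suppose that $\mathcal N(y)\le1/\sqrt2$. Applying (2) to $H_0$ and $H_t$ gives $\|\zeta\|_2\le1$ and $\|\phi\|_2\le1$. Lemma 4 gives
$$\sqrt N\,\|\phi\|_\infty\le\sqrt{27L}\cdot2\|y\|_\infty\le\sqrt{54L}\;2^{L/4}\le2^L.$$
So $\phi\in\mathcal K$. By Lemma 7 and homogeneity, with probability at least $1-\eta$, all $y,z$ satisfy
$$|y^\top X_tz|\le800L^{7/2}(\sqrt{\tau L}+\eta)\,\mathcal N(y)\mathcal N(z)\le\frac1{20T}\,\mathcal N(y)\mathcal N(z).$$

*Step 4: truncation.* By Lemma 6 and Markov's inequality, with probability $1-O(\eta^{1/4})$, all $t,y,z$ satisfy
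$$|y^\top R_tz|\le\eta^{3/4}\|y\|_\infty\|z\|_\infty\le\eta^{1/4}\mathcal N(y)\mathcal N(z).$$
Since $\eta^{1/4}\le1/(20T)$, a union bound over this event and the $T$ epochs finishes the proof. ∎

### 4.4 Proof of Theorem 3

In elimination order, (4) writes $\tilde Q$ as a product of a lower triangular, a positive diagonal and an upper triangular matrix. The triangular factors have positive diagonals and nonpositive off-diagonal entries, so their inverses are nonnegative. With Lemma 4 this gives (a). Part (b) follows from (2) and Lemma 4.

For (c), assume the event of Lemma 8. If $\mathcal E(z')\le\eta^{1/4}\|z'\|_\infty$ there is nothing to prove. So suppose that $\mathcal N(z')=\mathcal E_t(z')>0$ for some $t$.

Define $y$ to equal $z'$ on the nodes that survive the first $t$ epochs. On the other nodes, in reverse order of elimination, set
$$y_v=\sum_jc_j\,y_{\operatorname{head}(j)}/H_{vv},$$
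using the recorded star of $v$. Then $\|y\|_\infty\le\|z'\|_\infty$, and $y$ is orthogonal to every column recorded before epoch $t$. Hence
$$y^\top H_{t'+1}=y^\top H_{t'}+y^\top E_{t'}\qquad(t'<t).\tag{6}$$
For $t'\ge t$ we have $\mathcal E_{t'}(y)=\mathcal E_{t'}(z')$. For $t'<t$, (6) and Lemma 8 give $\mathcal E_{t'}(y)^2\le\mathcal E_t(z')^2+\mathcal N(y)^2/10$. Therefore $\mathcal N(y)^2\le\mathcal N(z')^2+\mathcal N(y)^2/10$, and so $\mathcal N(y)\le2\mathcal N(z')$.

By (4), $\tilde Qz'=\sum_{t'}E_{t'}z$. Using (6) and Lemma 8 again,
$$\mathcal N(z')^2=y^\top H_tz'=\sum_{t'<T}y^\top E_{t'}z-\sum_{t'\ge t}y^\top E_{t'}z'\le\frac{\mathcal N(z')}5\big(\mathcal N(z)+\mathcal N(z')\big).$$
Thus $\mathcal N(z')\le\mathcal N(z)/4$, which implies (c). ∎

## 5 Accelerated FwdPush for PPVs

### 5.1 Scaling the graph

The matrix $M_a$ need not be dominant, so we rescale its columns. Fix $a\le1$ and put $L=\lceil24\log_2(1/a)\rceil+L_0$. Let $d$ be the vector of out-degrees, and let
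$$\xi^\circ=\frac a{4m}M_{a/2}^{-1}d.$$
This vector has total mass $1/2$ and satisfies $\xi^\circ\ge\frac a{6m}d$. An *$a$-scaling* is a vector $\xi\ge\frac a{6m}d$ with $\|\xi-\xi^\circ\|_1\le\eta$. Given one, define
$$\kappa=\max\{0,-M_{a/2}\xi\},\qquad Q=M_a\operatorname{diag}(\xi)+2\operatorname{diag}(\kappa),\qquad w=\xi+\kappa.$$
Since $M_{a/2}\xi^\circ\ge0$, we have $\|\kappa\|_1\le3\eta$. The definitions then give
$$Q\mathbf 1\ge\tfrac a2w,\qquad Q^\top\mathbf 1\ge\tfrac a2w,\qquad Q_{vv}\le2w_v,\qquad\|w\|_1\le1.\tag{7}$$
The edges of $Q$ have total weight at most $\|\xi\|_1\le1$, so Theorem 3 applies to $Q$.

### 5.2 One round

> **Algorithm 2: Round$(r)$**, stated for $\|r\|_1=1$ and rescaled otherwise
>
> 1. Run FwdPush from estimate $0$ and residual $r$, with $\theta=1/(am)$. Let $x'$ be the estimate and $r'$ the residual.
> 2. Set $\beta=12/a^3$, $K=4/a$ and $z=0$.
> 3. Repeat $L$ times: $z\leftarrow\operatorname{clip}_K\big(z+\tilde Q^{-1}(r'/\beta-Qz)\big)$.
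> 4. Return $x=x'+\beta\operatorname{diag}(\xi)z$.

**Lemma 9.** *Algorithm 2 takes $O(mL^{14})$ time. On the event of Theorem 3(c), it returns $x$ with $\|r-M_ax\|_1\le\|r\|_1/14$ for every $r$.*

*Proof.* The time bound follows from Lemma 2 and Theorem 3(a). Take $\|r\|_1=1$. After Line 1,
$$|r'|\le\frac d{am}\le\frac6{a^2}w\le\beta\,Q\mathbf 1.$$
So $z^*=Q^{-1}r'/\beta$ satisfies $\|z^*\|_\infty\le1$.

Write $\|y\|_w^2=\sum_vw_vy_v^2$. By (2), (7) and Theorem 3(b),
$$\sqrt{a/2}\,\|y\|_w\le\mathcal E(y)\le2\|y\|_w.\tag{8}$$
Consider one iteration of Line 3. Let $y=z^*-z$ be the error before it, so that $\|y\|_\infty\le5/a$. Before clipping, the new error is $y'=y-\tilde Q^{-1}Qy$. By (7) and Theorem 3(a),
$$|Qy|\le4\|y\|_\infty w\le\tfrac8a\|y\|_\infty\tilde Q\mathbf 1,$$
so $\|y'\|_\infty\le\frac9a\|y\|_\infty$. Theorem 3(c) now gives
$$\mathcal E(y')\le\tfrac14\mathcal E(y)+50\,\eta^{1/4}/a^2.$$

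After clipping, the error at $v$ is the projection of $y'_v$ onto $[z_v^*-K,\ z_v^*+K]$. Write this error as $\operatorname{clip}_K(y')+u$. Then $|u_v|\le1$, and $u_v=0$ whenever $|y'_v|\le K-1$. So $|u|\le|y'|/(K-1)$, and (8) gives $\mathcal E(u)\le\mathcal E(y')$. By Theorem 3(b), clipping at most doubles the error in the norm $\mathcal E$.

The initial error has $\mathcal E(z^*)\le2$. After $L$ iterations we therefore have
$$\mathcal E(y)\le2^{1-L}+200\,\eta^{1/4}/a^2\le202\,\eta^{1/4}/a^2.$$
Finally, $r-M_ax=\beta\,(Qy+2\operatorname{diag}(\kappa)z)$. By (7) and (8), $\|Qy\|_1\le4\|y\|_w\le\frac6a\mathcal E(y)$. Hence
$$\|r-M_ax\|_1\le\frac{12}{a^3}\Big(\frac{1212\,\eta^{1/4}}{a^3}+\frac{24\,\eta}a\Big)\le15000\cdot2^{-L_0/4}\le\frac1{14}.\qquad∎$$

We check the residual after every round, in $O(m)$ time. If it has not dropped by a factor $14$, we undo the round, rerun Algorithm 1 and try again. A factorization satisfying Theorem 3(c) never fails this test. So, given an $a$-scaling, any $k$ successful rounds take expected time $O((k+1)mL^{14})$, even for adaptively chosen inputs.

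### 5.3 Proof of Theorem 1

Let $a_0=\alpha/(1-\alpha)$. We compute an $a$-scaling for each $a=2^ia_0\le1$ with $i\ge0$, from the largest value to the smallest. By (1), it suffices to solve
$$M_{a/2}\,\xi=\frac a{4m}d$$
to $\ell_1$ residual $a\eta/2$, and then replace $\xi$ by $\max\{\xi,\frac a{6m}d\}$. The replacement only moves $\xi$ closer to $\xi^\circ$.

For the largest value we have $a>1/2$, and $O(L)$ steps of power iteration suffice.

For any other value, a $2a$-scaling is already available. Let $r$ be the current residual. One round for $M_{2a}$ gives $y$ with $\|r-M_{2a}y\|_1\le\|r\|_1/14$. By (1), $\|y\|_1\le\frac{15}{28a}\|r\|_1$. Adding $y$ to the estimate leaves the residual
$$r-M_{a/2}y=(r-M_{2a}y)+\tfrac{3a}2y,$$
whose norm is at most $(\frac1{14}+\frac{45}{56})\|r\|_1=\frac78\|r\|_1$. So $O(L)$ rounds suffice.

There are $O(\log\frac1\alpha)$ values of $a$, each with $L=O(\log\frac1\alpha)$. All scalings together therefore take expected time $O(m\log^{16}\frac1\alpha)$.

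Now start from $x=0$ and $r=a_0s$. After $O(\log\frac1\epsilon)$ rounds for $M_{a_0}$ we have $\|r\|_1\le a_0\epsilon$, and (1) gives $\|x-x^*\|_1\le\epsilon$. These rounds take expected time $O(m\log^{14}\frac1\alpha\,\log\frac1\epsilon)$. ∎

**Remark 10.** In our normalization, the usual stopping rule of FwdPush is $|r_v|\le a_0\epsilon d_v$, with signed residuals allowed as in [4]. To meet it, stop the rounds once $\|r\|_1\le a_0^2\epsilon m$, and finish with FwdPush in $O(m)$ time. For $\epsilon=1/m$, the total expected time is $O(m\log^{16}\frac1\alpha)$.

**Corollary 11 (Stationary distributions).** *Suppose we are given $t\ge2$ such that $\|P^tr\|_1\le\|r\|_1/8$ whenever $\mathbf 1^\top r=0$. A constant multiple of the mixing time has this property. Then the stationary distribution can be computed to $\ell_1$ error $\epsilon$ in expected time $O(m\log^{16}t\,\log\frac1\epsilon)$.*

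*Proof.* Put $a=1/(8t)$. The matrix $aM_a^{-1}$ is an average of powers of $P$, with weight at most $1/8$ on the powers below $t$. So it contracts zero-sum vectors by a factor $1/4$.

Maintain $x$ with $\mathbf 1^\top x=1$, starting from $e_1$, and let $r=Px-x$. In $O(\log t)$ rounds, find $y$ with $\|r-M_ay\|_1\le a\|r\|_1/16$. Then $\sigma=\mathbf 1^\top y$ satisfies $|\sigma|\le\|r\|_1/16$. Replace $x$ by $x+y-\sigma e_1$. The new residual is
$$(r-M_ay)+ay+\sigma(I-P)e_1,$$
and its norm is at most $(\frac1{16}+\frac5{16}+\frac18)\|r\|_1=\frac12\|r\|_1$. The error of $x$ is at most $\frac87\|x-P^tx\|_1\le\frac87t\|r\|_1$. So $O(\log\frac t\epsilon)$ repetitions suffice. ∎

## 6 Discussion

The cost per edge of computing a PPV can be polylogarithmic in $1/\alpha$ and independent of the graph, on directed as well as undirected graphs. The local bound of FwdPush is useful even in this global regime, because it removes the concentrated residuals on which a very sparse preconditioner may fail.

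The result is asymptotic. We have not optimized the exponent or the constants, analyzed finite precision, or run experiments. At values such as $\alpha=0.15$, our parameters are not competitive with the methods of [4]. It remains open whether a much smaller amount of edge splitting suffices, and whether Theorem 1 has a deterministic version.

## A Proof of Lemma 5

Assume $\mu>0$, and put $F=\max_ic_if_i^2$ and $G=\sum_jc_jg_j^2$. Before step $l$, let $\mu_l$ be the remaining load on each side. Let $\bar f_l$ and $\bar g_l$ be the means of $f$ and $g$ under the remaining loads. Step $l$ pairs $(i_l,j_l)$ with weight $\omega_l$, and $\omega_l$ is known before the step.

The process
$$Y_l=\sum_{l'<l}\omega_{l'}f_{i_{l'}}g_{j_{l'}}+\mu_l\bar f_l\bar g_l$$
starts at $\sum\hat\pi_{ij}f_ig_j$ and ends at $\sum\pi_{ij}f_ig_j$. If $\omega_l=\mu_l$, each side has one edge left and the increment $\Delta_l=Y_{l+1}-Y_l$ is zero. Otherwise, expanding gives
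$$\Delta_l=\omega_l(f_{i_l}-\bar f_{l+1})(g_{j_l}-\bar g_l)=\omega_l(f_{i_l}-\bar f_l)(g_{j_l}-\bar g_{l+1}).$$
If the least-loaded edge is an in-edge, then $f_{i_l}$ and $\bar f_{l+1}$ are known before the step, and $g_{j_l}$ has conditional mean $\bar g_l$. If it is an out-edge, argue in the same way with the second expression. So $Y$ is a martingale for all $f$ and $g$, which proves $\mathbb E\pi=\hat\pi$.

Every remaining in-edge has $\omega_lf_i^2\le F$, because $\omega_l$ is the least load. Hence
$$\Delta_l^2\le4FD_l,\qquad D_l=\omega_l(g_{j_l}-\bar g_l)^2.$$
Let $V_l$ be the sum of $(g_j-\bar g_l)^2$, weighted by the remaining loads. The mean minimizes such a sum, so $V_1\le G$ and $V_{l+1}\le V_l-D_l$. Thus $\sum_lD_l\le G$.

Write $\mathbb E_l$ for expectation conditional on the earlier steps. If the least-loaded edge is an out-edge, then $\mathbb E_lD_l=D_l$. Otherwise $\mathbb E_lD_l=\omega_lV_l/\mu_l\le G\omega_l/\mu_l$. We have $\omega_l/\mu_l\le\ln(\mu_l/\mu_{l+1})$, and the last step starts with load above $\eta\mu$. So $\sum_l\omega_l/\mu_l\le L+1$. Altogether, in every run,
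$$\sum_l\big(\Delta_l^2+\mathbb E_l\Delta_l^2\big)\le4(L+3)FG\le8LFG.$$

As in [3], the inequality $e^{x-x^2/2}\le1+x+x^2/2$ shows that the partial products of
$$\exp\big(\Delta_l-\tfrac12\Delta_l^2-\tfrac12\mathbb E_l\Delta_l^2\big)$$
form a supermartingale. Therefore $\mathbb E\exp(\sum_l\Delta_l)\le e^{4LFG}$. The pairing rule is symmetric in the two sides, which gives the last claim. ∎

## B Proof of Lemma 7

Put $\theta_0=\min\{\sqrt\tau,\ 2^L/\sqrt N\}$, so that $\|\phi\|_\infty\le\theta_0$ on $\mathcal K$. For $0\le k\le2L$ define
$$\theta_k=2^{-k}\theta_0,\qquad\Lambda_k=\tau L/\theta_k^2\ge L,\qquad U_k=\{u+u':\ \|u\|_\infty\le\theta_k,\ \|u'\|_2\le\eta\}.$$

**Nets.** Let $\gamma$ be a centered Gaussian vector with covariance $I/(8\Lambda_k)$. Each coordinate of $B\gamma$ has variance at most $\theta_k^2/(8L)$. Hence
$$\mathbb E\sum_{o=1}^N\big(|(B\gamma)_o|-\theta_k\big)_+^2\le N\theta_k^2e^{-4L}\le4^Le^{-4L}\le\eta^2/2.$$
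Here flatness removes the dependence on $N$. By Markov's inequality, $B\gamma\in U_k$ with probability at least $1/2$.

Translating a symmetric set by a vector $\zeta$ with $\|\zeta\|_2\le1$ multiplies its Gaussian measure by at least $e^{-4\Lambda_k}$. This follows by averaging the density over the shifts $\pm\zeta$. So for every $\phi\in\mathcal K$,
$$\Pr[B\gamma\in\phi+U_k]\ge\tfrac12e^{-4\Lambda_k}.$$

For $k\ge1$, let $\mathcal K_k\subseteq\mathcal K$ be a maximal set whose pairwise differences lie outside $2U_k$. For its elements the events above are disjoint, so $|\mathcal K_k|\le e^{5\Lambda_k}$. Put $\mathcal K_0=\{0\}$. Every $\phi\in\mathcal K$ then has approximations $\phi_k\in\mathcal K_k$ with $\phi-\phi_k\in2U_k$.

**Union bound.** Each possible difference $\phi_k-\phi_{k-1}$ can be written as $u+u'$ with $\|u\|_\infty\le6\theta_k$ and $\|u'\|_2\le4\eta$. Fix one such decomposition for each pair of net points that occurs. For $\psi'\in\mathcal K_k\cup\mathcal K_{k-1}$, the moment hypothesis and Chernoff's bound give
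$$|Z(u,\psi')|\le12\,\Gamma\theta_k\sqrt{17\Lambda_k}\le50\,\Gamma\sqrt{\tau L},$$
except with probability $2e^{-17\Lambda_k}$. The same holds for $Z(\psi',u)$. There are at most $4e^{15\Lambda_k}$ such events at level $k$. So all these bounds hold together, except with probability $16Le^{-2L}\le\eta$. The part $u'$ always contributes at most $4\Gamma\eta$.

**Summation.** For $\phi,\psi\in\mathcal K$,
$$Z(\phi_{2L},\psi_{2L})=\sum_{k=1}^{2L}\Big(Z(\phi_k-\phi_{k-1},\psi_k)+Z(\phi_{k-1},\psi_k-\psi_{k-1})\Big).$$
Since $\theta_{2L}\sqrt N\le\eta$, both $\|\phi-\phi_{2L}\|_2$ and $\|\psi-\psi_{2L}\|_2$ are at most $4\eta$. Therefore
$$|Z(\phi,\psi)|\le4L\big(50\,\Gamma\sqrt{\tau L}+4\Gamma\eta\big)+8\Gamma\eta\le200\,\Gamma L\big(\sqrt{\tau L}+\eta\big).\qquad∎$$
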